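# One Shuffle Suffices: A Short Proof of the DP-InstaHide Privacy Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-InstaHide defends against data poisoning by training on noisy averages of $k$ randomly chosen data points. Borgnia et al. (2021) proved that this mechanism is differentially private, with a guarantee at least $k$ times stronger than that of noise alone. Their proof, like the standard proofs of amplification by subsampling, splits the output distribution into mixture components and compares the components.

We prove the same theorem, with the same constants, from one shuffle and one line of algebra. Once the order of the shared data points is fixed, only one point of the average remains random. The argument treats insertion, deletion and replacement together, and it invokes no earlier result on privacy.

## 1. Introduction

A model trained on data from untrusted sources can be steered by anyone able to plant a few examples. Differential privacy (DP) limits this influence, because it limits the effect of each training point on the distribution of the trained model (Ma et al., 2019).

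DP-InstaHide (Borgnia et al., 2021) obtains such a guarantee by applying $k$-way mixup (Zhang et al., 2018) and then adding Laplacian noise. Two effects contribute. Any one point has weight only $1/k$ in an average, and it enters that average with probability only $k/n$, where $n$ is the size of the dataset. The main result of that paper, its Theorem 2, quantifies their combined benefit.

Here we give a simpler proof of that theorem. We let two adjacent datasets draw their mixup groups from the same shuffled deck, and we condition on the order of the points they share. The two output densities then become averages of a single function of a single point, and the theorem follows from the range of that function.

### 1.1 Related Work

**Counting arguments.** Borgnia et al. (2021) write each density as a sum over all mixup groups and separate the groups containing the extra point. They then convert a sum over $(k-1)$-tuples into a sum over $k$-tuples and bound the density ratio in each direction. Their definition of adjacency allows a point to be replaced, although their proof treats only insertion and deletion.

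**Amplification by subsampling** (Kasiviswanathan et al., 2011; Li et al., 2012) gives another route, when combined with the Laplace mechanism (Dwork et al., 2006) and composition. For samples of fixed size, the sharp bound under replacement follows from an argument of Ullman (2017); see also Balle et al. (2018) and Steinke (2022, Theorem 29). Zhu et al. (2022, Theorem 11) treat insertion and deletion. This route, with Ullman's argument, is the simplest earlier proof we know, and we compare against it in Section 3.2.

**Couplings and local privacy** supply our ingredients. Sampling from several sets through one random permutation is a standard device (see, e.g., Broder, 1997). Exchanging one point of a sample underlies the fixed-size proofs above, and Birrell et al. (2024) use one decomposition of the sample to obtain Rényi bounds under both kinds of adjacency. Our inequality (2) is, up to a constant factor, a coupling form of an estimate for locally private channels due to Duchi et al. (2013, Lemma 3). Our contribution is the conditioning step that reduces the whole theorem to this estimate.

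## 2. Shuffling as a Way to Compare Adjacent Datasets

We begin with a small example. Take $k=2$, and consider a dataset $C=\{x_1,x_2,x_3\}$ together with its neighbors $C\cup\{u\}$ and $C\cup\{v\}$. Form a deck from the three shared points and a joker $\star$. Each dataset reads the joker as its own extra point, or skips it if it has none, and mixes the first two points it reads. Table 1 lists the outcomes when the shared points fall in the order $x_1,x_2,x_3$.

| Deck | $C$ | $C\cup\{u\}$ | $C\cup\{v\}$ |
|---|---|---|---|
| $\star\ x_1\ x_2\ x_3$ | $x_1,x_2$ | $x_1,u$ | $x_1,v$ |
| $x_1\ \star\ x_2\ x_3$ | $x_1,x_2$ | $x_1,u$ | $x_1,v$ |
| $x_1\ x_2\ \star\ x_3$ | $x_1,x_2$ | $x_1,x_2$ | $x_1,x_2$ |
| $x_1\ x_2\ x_3\ \star$ | $x_1,x_2$ | $x_1,x_2$ | $x_1,x_2$ |

*Table 1. Mixup groups for the four equally likely positions of the joker.*

Every group in the table consists of $x_1$ and one more point, and the columns disagree in only $k$ of the rows. The proof uses just these two features.

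## 3. DP-InstaHide: Privacy from a Single Shuffle

A dataset is a finite multiset. Two datasets are *adjacent* if one is obtained from the other by inserting, deleting or replacing a point. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-*differentially private* if

$$\mathbb P[\mathcal M(D)\in U]\le e^{\epsilon}\,\mathbb P[\mathcal M(D')\in U]+\delta \tag{1}$$

for all adjacent $D,D'$ and all measurable $U$.

When $\delta=0$, applying (1) repeatedly shows that an attacker who modifies $l$ points raises the probability of any outcome by a factor of at most $e^{l\epsilon}$. This is the link to poisoning used by Ma et al. (2019).

### 3.1 The Guarantee and Its Proof

We work in the setting of Borgnia et al. (2021). Data points lie in a set $V\subseteq\mathbb R^d$ of $\ell_1$-diameter at most one, and datasets contain at least $k$ points, so that the mechanism is defined. One synthetic point is

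$$\frac1k(X_1+\dots+X_k)+\eta,$$

where the $X_i$ are drawn uniformly from the dataset without replacement, and $\eta$ is independent noise with density $\phi_\sigma(\eta)=(2\sigma)^{-d}e^{-\|\eta\|_1/\sigma}$. The mechanism $\mathcal M$ releases $T$ independent synthetic points. Let $p$ and $q$ be the densities of one synthetic point under $D$ and $D'$.

**Theorem 1** (Borgnia et al., 2021, Theorem 2). *Let $D$ have size $n$, and let $D'$ be adjacent to $D$. Then $\mathcal M$ satisfies (1), in both directions, with $\delta=0$ and*

$$\epsilon=T\max\{A,B\}\le\frac{T}{k\sigma},$$

*where*

$$A=\log\Big(1-\frac kn+\frac kn\,e^{\frac1{k\sigma}}\Big),\qquad B=\log\frac{n}{n-k+k\,e^{-\frac1{k\sigma}}}.$$

*Proof.* Make a deck with one card for each point shared by $D$ and $D'$, and one joker. Each dataset reads the joker as its unshared point, or skips it if it has none. The deck has at least $n$ cards. Shuffle it uniformly and let each dataset take the first $k$ points it reads, which is a uniform sample without replacement.

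Condition on the relative order of the shared cards. The position of the joker is still uniform. Both samples consist of the first $k-1$ shared points, whose sum $s$ is now fixed, and one more point: $Y$ for $D$, and $Y'$ for $D'$. We have $Y=Y'$ unless the joker is among the top $k$ cards, which has probability at most $k/n$.

Fix $z\in\mathbb R^d$, and put $c=e^{1/(k\sigma)}$ and $f(y)=\phi_\sigma\big(z-\frac{s+y}{k}\big)$. The two conditional densities at $z$ are $\mathbb Ef(Y)$ and $\mathbb Ef(Y')$. The triangle inequality gives $f(y)\le c\,f(y')$ for all $y,y'\in V$, so $f$ maps $V$ into $[m,cm]$, where $m=\inf_V f$. Therefore

$$\mathbb Ef(Y)-\mathbb Ef(Y')\;\le\;\frac kn\,(c-1)\,m\;\le\;\frac kn\,(c-1)\,\mathbb Ef(Y'). \tag{2}$$

This says that $\mathbb Ef(Y)\le e^A\,\mathbb Ef(Y')$. Averaging over the order of the shared cards gives $p(z)\le e^Aq(z)$. Multiplying over the $T$ independent points and integrating over $U$ gives (1) with $\epsilon=TA\le T\max\{A,B\}$. Exchanging $Y$ and $Y'$ gives the other direction.

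Finally, $e^A$ is a weighted average of $1$ and $c$, and $e^{-B}$ is a weighted average of $1$ and $1/c$. Hence $A,B\le\log c=1/(k\sigma)$. $\square$

*Remark:* The statement in Borgnia et al. (2021) uses the word "radius", while their setup and proof assume diameter at most one. We follow the setup, since the Appendix shows that a bound of one on the radius would not suffice. For diameter $\Delta$, the same proof applies with $c=e^{\Delta/(k\sigma)}$.

### 3.2 Comparison to Other Proofs

To show what has been removed, we recall the standard argument for replacing a point. Write $\gamma=k/n$.

1. Split $p=(1-\gamma)p_0+\gamma p_1$ and $q=(1-\gamma)p_0+\gamma q_1$, according to whether the changed point is sampled.
2. Show that $p_1\le c\,q_1$ by pairing groups with the same indices.
3. Show that $p_1\le c\,p_0$ by a second pairing. It exchanges the changed point for a random unused one, and one must check that the resulting group is uniform.
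4. Combine the two bounds as $p_1\le c\big((1-\beta)p_0+\beta q_1\big)$, choose $\beta=e^A/c$, and verify that the resulting bound on $p$ equals $e^Aq$.

The Laplace estimate and the product over $T$ points are common to both proofs. The difference is that $p_0$, $p_1$ and $q_1$ average over three different families of groups, which must be related to one another. After our conditioning, every relevant density is a value of $f$ or an average of such values, so all of them lie in $[m,cm]$. The decomposition, the second pairing and the weight $\beta$ are no longer needed. The case $k=n$, in which $p_0$ is undefined, needs no separate treatment either.

The saving does not come from specializing to Laplacian noise. Let $K$ be any mechanism on $k$-point multisets that is $(\epsilon_0,\delta)$-DP under replacement. Let $R$ be the first $k-1$ shared points, and take $f(y)=\mathbb P[K(R\cup\{y\})\in U]$. The values of $f$ lie in $[m,e^{\epsilon_0}m+\delta]$, where $m=\inf f$, so (2) becomes

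$$\mathbb Ef(Y)-\mathbb Ef(Y')\le\gamma\,(e^{\epsilon_0}-1)\,\mathbb Ef(Y')+\gamma\delta.$$

Averaging recovers the known amplification bound $\big(\log(1+\gamma(e^{\epsilon_0}-1)),\,\gamma\delta\big)$, for insertion, deletion and replacement alike.

## 4. Discussion

For a fixed order of the shared points, $k$-way mixup is a noisy release of one point. That point has weight $1/k$, which gives the factor $c=e^{1/(k\sigma)}$. It differs between the two datasets with probability at most $k/n$, which reduces $c$ to $1+\frac kn(c-1)$. These two observations account for the entire DP-InstaHide guarantee.

## A. Appendix

The following checks on the statement of Theorem 1 are not used in its proof. As before, $\gamma=k/n$ and $c=e^{1/(k\sigma)}$.

### A.1 The Maximum Equals $A$

Since $c+c^{-1}\ge2$,

$$e^{A-B}=(1-\gamma+\gamma c)(1-\gamma+\gamma c^{-1})=1+\gamma(1-\gamma)(c+c^{-1}-2)\ge1.$$

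The value $TA$ obtained in the proof is therefore exactly $T\max\{A,B\}$.

### A.2 Sharpness and the Diameter Assumption

We use the standard extremal datasets; compare Lebeda et al. (2024, Proposition 9). Take points $u,v$ with $\|u-v\|_1=\Delta$. Let $D'$ consist of $n$ copies of $u$, and obtain $D$ by replacing one copy with $v$. With $w=u+(v-u)/k$,

$$q(z)=\phi_\sigma(z-u),\qquad p(z)=(1-\gamma)\,\phi_\sigma(z-u)+\gamma\,\phi_\sigma(z-w).$$

Both densities are continuous and positive. Shrinking a ball $U$ around $(w,\dots,w)$ shows that (1) with $\delta=0$ requires

$$\epsilon\ge T\log\frac{p(w)}{q(w)}=T\log\big(1-\gamma+\gamma\,e^{\Delta/(k\sigma)}\big).$$

For $\Delta=1$ the right side is $TA$, so the constant in Theorem 1 is optimal. For $u=-v$ with $\|v\|_1=3/4$, the data have radius less than one but the right side exceeds $TA$. The hypothesis must therefore be read as a bound on the diameter.
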